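# Separable Data Can Defeat Stochastic AUPRC Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask how far the guarantees for stochastic maximization of the area under the precision-recall curve (AUPRC) can be improved. Existing methods find an $\epsilon$-stationary point of a smooth surrogate of average precision (AP). We show that this guarantee cannot be upgraded to any nontrivial bound on AP, even when a perfect linear ranker exists. For a broad class of losses, including the logistic function and the squared hinge, we construct linearly separable data on five points in the plane. On these data, gradient, momentum and Adam-style methods all reach a ranking whose AP is within a factor $1+\delta$ of *the smallest AP of any ordering*. This happens from every initial point in the unit disc, including perfect rankers, and the margin does not depend on the sample size or the class imbalance. We then characterize a remedy. If the threshold at which precision is evaluated is perturbed by noise, exactly one noise distribution removes the spurious local maxima of a given bounded loss. For a regularized objective built on this distribution, every approximately stationary point, at inverse-polynomial accuracy, ranks separable data perfectly.

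## 1 INTRODUCTION

AUPRC is a standard measure of performance when positive examples are rare. On a training set with $m$ positive and $n_-=n-m$ negative examples, it is usually estimated by average precision (Boyd et al., 2013):

$$
\mathrm{AP}=\frac1m\sum_{k=1}^m\frac{k}{k+N_k}\ \ge\ \mathrm{AP}_{\min}:=\frac1m\sum_{k=1}^m\frac{k}{k+n_-}. \tag{1}
$$

Here $N_k$ is the number of negatives ranked above the $k$-th highest positive, with ties broken arbitrarily. The value $\mathrm{AP}_{\min}$ is attained by ranking all positives last. It is about $m/(2n)$ when $1\ll m\ll n$.

Since AP is piecewise constant, one replaces its rank indicators by a smooth loss and optimizes the resulting surrogate. Qi et al. (2021) proved that their method SOAP finds an $\epsilon$-stationary point in $O(m/\epsilon^5)$ iterations. Wang, Yang, Zhang and Yang (2022) obtained $O(m/\epsilon^4)$ with a momentum method, MOAP, and a family of adaptive methods, ADAP. Variance reduction has since given $O(m/\epsilon^3)$ (Jiang et al., 2022).

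However, these results say nothing about the AP of the point that is found. The natural first case for such a guarantee is linearly separable data. A perfect ranker can then be computed by linear programming, and moving the parameter in a separating direction never decreases AP. One may therefore hope that the convergence theorems can be strengthened to guarantee a good ranking in this case. This paper shows that they cannot, and makes the following contributions.

- We construct separable data in the plane on which every sufficiently accurate gradient method with small steps and bounded diagonal scaling is trapped in a region where $\mathrm{AP}\le(1+\delta)\mathrm{AP}_{\min}$. By (1), no example can be worse, up to the factor $1+\delta$.
- We prove that SOAP, both versions of MOAP, and ADAP enter this region with high probability. With parameters of the order prescribed for accuracy $\epsilon$, MOAP and ADAP stay there for $\exp(\Omega(1/\epsilon^2))$ iterations.
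- We prove a dichotomy for surrogates with a randomized threshold. One noise distribution leaves no stationary point on separable data. Every other distribution, including the usual choice of no noise, admits local maxima with arbitrarily small AP.
- We give an objective of the same ratio form for which approximate stationarity does imply $\mathrm{AP}=1$. Without the noise, that same objective is defeated by our example.

Table 1 compares these statements with earlier guarantees.

**Table 1:** Guarantees for AP surrogates. A dash means that no result is given.

| Method | Iterations to an $\epsilon$-stationary point | Earlier bound on AP | AP on separable data (this work) |
|---|---|---|---|
| SOAP | $O(m/\epsilon^5)$ | – | can be $\le(1+\delta)\mathrm{AP}_{\min}$ |
| MOAP-V2, ADAP | $O(m/\epsilon^4)$ | – | can be $\le(1+\delta)\mathrm{AP}_{\min}$ |
| Exact gradient descent | $O(1/\epsilon^2)$ | – | can be $\le(1+\delta)\mathrm{AP}_{\min}$ |
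| SGD on the objective of Theorem 4 | $O(1/\epsilon^4)$, one data pass each | – | $1$ for $\epsilon=\mathrm{poly}(\text{margin}/n)$ |

## 2 RELATED WORK

**AUPRC/AP Optimization.** Smoothing the rank indicators in AP goes back to Qin et al. (2010) and Brown et al. (2020), and it remains in use (Psomas et al., 2026). The work closest to ours is that of Ramzi et al. (2021). They observed that smoothing the rank among positives can push the score of a positive example *down*, and they left that rank unsmoothed for this reason. Li et al. (2022) drop it altogether. A wrong sign in one component of the gradient does not by itself create a local maximum. To our knowledge, it was not known that the effect produces local maxima on separable data, that standard methods reach them, or how poor they can be.

The impossibility result of Calauzènes et al. (2012) concerns the calibration of convex surrogates, and does not apply to the objective studied here. On the positive side, Chen et al. (2019) give a perceptron-type update for AP that converges on separable data. It is not a gradient method for this surrogate.

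**AUROC Optimization.** Pairwise surrogates for the area under the ROC curve (AUROC) compare positives only with negatives. For a linear model and a loss with positive derivative, a separating direction improves every term, so no stationary point exists. Chen et al. (2026) study regions where AUROC training is slow because both the drift and the noise are weak. Our obstruction is different: it arises from comparisons between positives.

**Stochastic Compositional Optimization.** Wang and Yang (2022), Jiang et al. (2022), and He and Kasiviswanathan (2023) develop better gradient estimators for a class of problems containing the AP surrogate. Our example also traps exact gradient descent, so more accurate estimation cannot remove it.

**Counterexamples and Randomized Smoothing.** Our main result is in the spirit of Long and Servedio (2010), who defeat all convex potential boosters with a small planar example and label noise. We borrow their device of letting a few large feature vectors pull against many small ones, but we use no label noise. Smoothing a ranking metric by noise is the idea behind SoftRank (Taylor et al., 2008) and StochasticRank (Ustimenko and Prokhorenkova, 2020). The gradient in our Lemma 1 has the pairwise form used by LambdaRank (Burges et al., 2006).

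## 3 MAIN RESULTS

**Notation.** Let $\mathcal D_+$ and $\mathcal D_-$ index the positive and negative examples, and let $\sigma(t)=1/(1+e^{-t})$. The data are *separable* if some unit vector $\mathbf w^*$ satisfies $\langle \mathbf w^*,\mathbf x_i-\mathbf x_j\rangle\ge\rho>0$ for all $i\in\mathcal D_+$ and $j\in\mathcal D_-$. We call $\rho$ the margin.

**Preliminaries.** The scores are $s_j=\phi(\langle\mathbf w,\mathbf x_j\rangle)$, where $\phi$ is an increasing link function. The smoothed counts and the smoothed precision at a threshold $\tau$ are

$$
P(\tau)=\sum_{j\in\mathcal D_+}\ell_+(s_j-\tau),\qquad N(\tau)=\sum_{j\in\mathcal D_-}\ell_-(s_j-\tau),\qquad p(\tau)=\frac{P(\tau)}{P(\tau)+N(\tau)}.
$$

The surrogate and the regularized objective are

$$
\Phi(\mathbf w)=\frac1m\sum_{i\in\mathcal D_+}p(s_i),\qquad F(\mathbf w)=-\Phi(\mathbf w)+\lambda\|\mathbf w\|^2. \tag{2}
$$

The objective of Qi et al. (2021) and Wang et al. (2022) is the case $\ell_+=\ell_-$.

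**Assumption 1.** The functions $\phi,\ell_+,\ell_-$ have locally Lipschitz derivatives. Write $\psi_\pm=\ell_\pm\circ\phi$ and $\chi(u)=\ell_+(-\phi(u))$.

1. $\phi(0)=0$ and $\phi'>0$.
2. The losses are nonnegative and nondecreasing, with $\ell_\pm(0)=1$, $\ell_\pm'(0)>0$, and $\ell_-\le\ell_+$ on $(-\infty,0]$.
3. Either $\chi$ has a zero, or else $\psi_+$ and $\psi_-'$ are bounded on $[0,\infty)$ and $u\chi(u)\to0$ as $u\to\infty$.

**Remark 1.** Shifting $\phi$, or scaling both losses by one factor, does not change $\Phi$. Assumption 1 therefore covers:

- the logistic function $\sigma(\gamma t)$ with the identity link, for every $\gamma>0$;
- the squared hinge $(\gamma+t)_+^2$ with the identity link, for every $\gamma>0$, and with the sigmoid link, for $0<\gamma\le1/2$;
- the pair $\ell_+(t)=2\sigma(t)$ and $\ell_-(t)=\log_2(1+e^t)$ with the identity link. Here $\ell_-\le\ell_+$ on $(-\infty,0]$ because $(1+x)\ln(1+x)/x$ is increasing.

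### 3.1 A Separable Instance with the Worst Possible AP

We consider inexact gradient methods with coordinate-wise step sizes:

$$
\mathbf w_{t+1}=\mathbf w_t-\eta D_t\big(\nabla F(\mathbf w_t)+\mathbf e_t\big). \tag{3}
$$

Each $D_t$ is diagonal with entries in $[c_l,c_u]$, where $c_l>0$. Both $D_t$ and $\mathbf e_t$ may depend on the history in any way.

**Theorem 1.** *Suppose Assumption 1 holds and let $\delta\in(0,1)$. There are five labeled points in the unit disc of $\mathbb R^2$, a parallelogram $Q$, and an integer $m_0$ with the following property. Let $m\ge m_0$, $n\ge m_0m$ and $0\le\lambda\le m/(m_0n)$. Then some training set of $n$ copies of these points, $m$ of them positive, satisfies:*

*(a) The vector $(1,-1)/\sqrt2$ separates the data. Every $\mathbf w\in Q$ has $\mathrm{AP}\le(1+\delta)\mathrm{AP}_{\min}$ and $\mathrm{AUROC}\le\delta$.*

*(b) There is a compact set $Q_0\subset\operatorname{int}Q$ that contains a local minimizer of $F$ and captures the methods (3). Precisely, for all $0<c_l\le c_u$ there are $c,C>0$ such that every sequence (3) with $\|\mathbf w_1\|\le2$, $0<\eta\le c$ and $\|\mathbf e_t\|\le c$ has $\mathbf w_t\in Q_0$ for all $t\ge C/\eta$.*

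**Remark 2.** The five points depend only on the losses, the link and $\delta$. The margin may be small, but it does not depend on $m$, $n$ or the algorithm. The permitted initial points include perfect rankers, so optimizing the surrogate can take AP from $1$ to almost its minimum.

**Remark 3.** The intuition is as follows. Take a bounded loss $\ell$ and rare positives. Put almost all examples at score $0$ and a few negatives far above them. A further positive at height $t$ contributes to $\Phi$ roughly in proportion to

$$
\frac{\ell(-t)}{\ell(-t)+\nu'}+\ell(t),
$$

where the small number $\nu'$ accounts for the high negatives. The first term is its own precision, and the second is what it adds to the precision of the other positives. As $t$ grows, the sum rises from about $2$ to about $1+\ell(\infty)$, and then *falls* to $\ell(\infty)$. This example therefore resists moving up. If it has a large component in the separating direction, it blocks progress for all the others.

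### 3.2 Lower Bounds for SOAP, MOAP and ADAP

We recall the algorithms of Wang et al. (2022). Let $\ell_+=\ell_-=\ell$ and $\lambda=0$. Define $g_i(\mathbf w)=(P(s_i),\,P(s_i)+N(s_i))$ and $f(\mathbf u)=-u_1/u_2$, so that $F=\frac1m\sum_{i\in\mathcal D_+} f(g_i)$. We adopt their regularity condition.

**Assumption 2.** Each $\ell(s_j-s_i)$ is bounded by a constant $\ell_{\max}$, and is Lipschitz and smooth in $\mathbf w$.

The logistic function with the identity link satisfies this assumption, and so does the squared hinge with the sigmoid link. It implies $g_i(\mathbf w)\in\Omega=[0,m\ell_{\max}]\times[1,n\ell_{\max}]$.

Round $t$ draws a uniform subset $\mathcal B_t$ of $B$ positives. It also draws unbiased mini-batch estimates $\tilde g_i$ and $\nabla\tilde g_i$ of $g_i(\mathbf w_t)$ and $\nabla g_i(\mathbf w_t)$. With $\Pi_\Omega$ the Euclidean projection, a table $U_t\in\Omega^m$ is updated by one of two rules:

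$$
\begin{aligned}
\text{V1:}\quad &[U_{t+1}]_i=\Pi_\Omega\big[[U_t]_i+\beta_0\mathbb I(i\in\mathcal B_t)(\tilde g_i-[U_t]_i)\big],\\
\text{V2:}\quad &[U_{t+1}]_i=\Pi_\Omega\big[(1-\beta_0)[U_t]_i+\beta_0\tfrac mB\mathbb I(i\in\mathcal B_t)\tilde g_i\big].
\end{aligned}
$$

The remaining steps are

$$
\tilde\nabla_t=\frac1B\sum_{i\in\mathcal B_t}\nabla\tilde g_i^\top\nabla f([U_{t+1}]_i),\qquad
\mathbf m_{t+1}=(1-\beta_1)\mathbf m_t+\beta_1\tilde\nabla_t,\qquad
\mathbf w_{t+1}=\mathbf w_t-\eta D_t\mathbf m_{t+1}.
$$

MOAP-V1 and MOAP-V2 take $D_t=I$. ADAP uses V2 and $D_t=\operatorname{diag}(1/(\sqrt{\mathbf v_{t+1}}+\delta_0))$ with $\delta_0>0$. Here $\mathbf v_{t+1}$ is computed from the squared gradient estimates by the Adam, AdaGrad (averaged), AMSGrad or AdaBound rule. By SOAP we mean V1 with the update $\mathbf w_{t+1}=\mathbf w_t-\eta\tilde\nabla_t$. For SOAP, read $\beta_1$ as $\beta_0$ below.

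**Theorem 2.** *Suppose Assumptions 1 and 2 hold. Run any of these algorithms on the data of Theorem 1, with any fixed $U_1\in\Omega^m$ and $\mathbf m_1$, and with $\|\mathbf w_1\|\le1$. There are $c,C>0$, independent of $\eta,\beta_0,\beta_1$ and $T$, such that if $\beta_0,\beta_1\le c$ and $\eta\le c\min\{\beta_0,\beta_1\}$, then*

$$
\Pr\Big[\mathrm{AP}(\mathbf w_t)\le(1+\delta)\mathrm{AP}_{\min}\ \text{ for all } C/\eta\le t\le T\Big]\ \ge\ 1-5T\exp\Big(-\frac{c}{\max\{\beta_0,\beta_1\}}\Big).
$$

**Remark 4.** Theorems 3 and 4 of Wang et al. (2022) use $\beta_0=\beta_1=\beta=\Theta(\epsilon^2B/m)$, $\eta=\Theta(\beta)$ and $T=\Theta(m/(B\epsilon^4))$. Their analysis allows any sufficiently small constant ratio $\eta/\beta$. For such a ratio and $\epsilon\to0$, Theorem 2 shows that all but an $O(\epsilon^2)$ fraction of the iterates have almost the worst possible AP, with probability tending to one. Running for $\exp(c'/\epsilon^2)$ iterations, with $c'>0$ small, does not help.

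### 3.3 Randomized Thresholds Remove the Trap

Objective (2) smooths the examples being counted, but it keeps the threshold fixed at $s_i$. For a real random variable $Z$, consider instead

$$
\Phi_Z=\frac1m\sum_{i\in\mathcal D_+}\mathrm E\,[\,p(s_i+Z)\,].
$$

The usual surrogate has $Z=0$. Suppose $\ell_+$ increases from $0$ to a finite limit $\bar\ell$. We call $Z$ *matched* if its density is $z\mapsto\ell_+'(-z)/\bar\ell$. For the logistic function, the matched noise is logistic noise of the same scale.

**Lemma 1.** *Let $\ell_\pm$ be continuously differentiable, with $\ell_+'>0$, $\ell_+(-\infty)=0$, $\ell_+(\infty)=\bar\ell<\infty$, and $0<\ell_-'\le C\ell_-$ for some $C$. If $Z$ is matched and the scores are continuously differentiable in $\mathbf w$, then*

$$
\nabla\Phi_Z=\sum_{i\in\mathcal D_+}\sum_{j\in\mathcal D_-}\Lambda_{ij}(\nabla s_i-\nabla s_j),\qquad
\Lambda_{ij}=\frac1{m\bar\ell}\int\frac{P(\tau)\,\ell_+'(s_i-\tau)\,\ell_-'(s_j-\tau)}{(P(\tau)+N(\tau))^2}\,d\tau>0 .
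$$

The next theorem shows that no other noise works. It concerns affine scores $s_j=o_j+\langle\mathbf w,\mathbf x_j\rangle$ with fixed offsets $o_j$, as when a linear correction is trained on top of a frozen model.

**Theorem 3.** *Let $\ell_+=\ell_-=\ell$ satisfy the conditions of Lemma 1.*

*(a) If $Z$ is matched, then $\Phi_Z$ has no stationary point, for any offsets and any separable data.*

*(b) If $Z$ has any other distribution, then for every $\delta\in(0,1)$ there are offsets and one-dimensional data on which $\Phi_Z$ has a local maximizer with $\mathrm{AP}\le\delta$. The feature equals $0$ on all negatives and lies in $[1-\delta,1]$ on all positives.*

**Remark 5.** Part (b) applies to $Z=0$. Once offsets are allowed, the usual surrogate thus has bad local maxima even when the trainable feature is almost the label itself.

The absence of exact stationary points does not exclude flat regions. To obtain a guarantee from approximate stationarity, we also use a loss on negatives that does not saturate, as Ramzi et al. (2021) do.

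**Theorem 4.** *Let $s_j=\langle\mathbf w,\mathbf x_j\rangle$, $\ell_+(t)=2\sigma(t)$ and $\ell_-(t)=\log_2(1+e^t)$, and let $Z$ be standard logistic. Suppose $\|\mathbf x_j\|\le1$ and the data are separable with margin $\rho\le1$. Set $F_Z=-\Phi_Z+\lambda\|\mathbf w\|^2$. There is an absolute constant $c\in(0,1)$ such that, if $0<\lambda\le1/2$ and*

$$
\lambda\ln^3(n/\lambda)\le \frac{c\rho^4}{mn^2},
$$

*then every $\mathbf w$ with $\|\nabla F_Z(\mathbf w)\|\le\lambda$ has $\mathrm{AP}=1$.*

**Remark 6.** Both losses satisfy $|\ell'|,|\ell''|\le\ell$. Hence, for every value of $Z$, the function $p(s_i+Z)=\sigma(\ln P-\ln N)$ has gradient and Hessian in $\mathbf w$ bounded by absolute constants. Sampling $(i,Z)$ and making one pass over the data gives an unbiased gradient of bounded variance. SGD then attains $\mathrm E\|\nabla F_Z\|^2\le\epsilon^2$ in $O(1/\epsilon^4)$ iterations (Ghadimi and Lan, 2013). With $\epsilon=\lambda/3$, it returns a perfect ranker with probability at least $8/9$. On the other hand, Theorem 1 applies to these same losses and values of $\lambda$ when $Z=0$. The two objectives differ only in the threshold noise.

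## 4 CONCLUSION AND FUTURE WORK

We have shown that the stationarity guarantees for SOAP, MOAP and ADAP cannot be strengthened to a nontrivial guarantee on AP, even for separable data in the plane. The obstruction lies in the surrogate. For a bounded loss, matched noise is the only randomization of the threshold that removes it.

Our results concern the quality of the solution, and they do not bound the number of iterations needed to reach stationarity. Theorem 2 is limited to small step sizes, and Assumption 1 does not cover the squared hinge with the sigmoid link and $\gamma>1/2$. It remains open how large the margin in Theorem 1 can be, and how matched noise performs on real data.

## A NOTATIONS

The letters $c$ and $C$ denote positive constants that may change from line to line. We call $\langle\mathbf w,\mathbf x\rangle$ the *pre-score* of $\mathbf x$. Pre-scores and scores induce the same ranking. We use three standard facts.

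**Fact 1.** Let $R$ be Lipschitz on an interval. For almost every $y$, the function $R$ has a nonzero derivative at every point of $R^{-1}(y)$. Indeed, $R$ maps both its null set of non-differentiability and the set $\{R'=0\}$ to null sets.

**Fact 2** (Bates, 1993). If $H:\mathbb R^2\to\mathbb R$ has a locally Lipschitz gradient, then its critical values form a null set.

**Fact 3** (Azuma–Hoeffding). Let $d_k$ be real martingale differences with $|d_k|\le C$, and let $\alpha_k$ be fixed numbers. Then $\Pr[\sum_k\alpha_kd_k>z]\le\exp(-z^2/(2C^2\sum_k\alpha_k^2))$ for $z>0$.

## B PROOF OF THEOREM 1

We work in linear coordinates $(a,b)$, which are related to $\mathbf w$ in Step 4. The five points have the following pre-scores and within-class weights.

| Point | Label | Weight | Pre-score |
|---|---|---|---|
| bulk | $+$ | $1-\theta$ | $\rho_0b$ |
| blocker | $+$ | $\theta$ | $h=u_1a/a^*+b$ |
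| main | $-$ | $1$ | $\xi a$ |
| low | $-$ | $\mu$ | $-a$ |
| top | $-$ | $\nu$ | $Ka$ |

The smoothed weight of the negatives above a pre-score $z$ is

$$
M(a,z)=\ell_-\big(\phi(\xi a)-\phi(z)\big)+\mu\,\ell_-\big(\phi(-a)-\phi(z)\big)+\nu\,\ell_-\big(\phi(Ka)-\phi(z)\big).
$$

Let $\bar u=\sup\{u:\chi(u)>0\}\in(0,\infty]$. In both cases of Assumption 1(3), as $u\uparrow\bar u$ we have $u\chi(u)\to0$, and $\psi_+(u)$ tends to a finite limit $\bar\psi$. Make three preliminary choices.

- Fix $u_1\in(0,\bar u)$ with $\psi_+(u_1)>\bar\psi-\frac12$. Since $\psi_+'(0)>0$, we also have $\psi_+(u_1)>1$.
- Fix $a_0>0$ with $\psi_-'(-a)\ge\frac34\psi_-'(0)$ for all $a\in[0,a_0]$.
- Fix $A>a_0$ with $\psi_-'(-A)<\frac14\psi_-'(0)$. Such an $A$ exists because $\psi_-\ge0$.

For $u_2\in(u_1,\bar u)$, to be chosen close to $\bar u$, put

$$
\nu=2\chi(u_2),\qquad \xi=\sqrt{\nu u_2},\qquad K=u_2/a_0 .
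$$

Then $\nu$, $\xi$ and $\nu u_2$ tend to $0$ as $u_2\uparrow\bar u$.

**Step 1: a maximum in the coordinate $a$.** We have

$$
\partial_aM(a,0)=\xi J(a)-\mu\psi_-'(-a),\qquad J(a)=\psi_-'(\xi a)+\frac{\xi}{a_0}\psi_-'(Ka).
$$

As $u_2\uparrow\bar u$, the values $\psi_-'(Ka)$ for $a\in[0,A]$ remain bounded. If $\bar u<\infty$, this is because $K$ remains bounded. Otherwise it is part of Assumption 1. Hence $J\to\psi_-'(0)$ uniformly on $[0,A]$.

For $u_2$ close to $\bar u$, the function $R(a)=\psi_-'(-a)/J(a)$ is therefore Lipschitz on $[0,A]$. It exceeds $\frac23$ on $[0,a_0]$, and $R(A)<\frac13$. Choose $y\in(\frac13,\frac23)$ as in Fact 1, and set $\mu=\xi/y\le3\xi$. Let $a^*$ be the smallest solution of $R(a)=y$. Then $a^*\in(a_0,A)$ and $R'(a^*)<0$.

The function $q(a)=1/M(a,0)$ satisfies

$$
q'(a)=\frac{\xi J(a)}{M(a,0)^2}\Big(\frac{R(a)}y-1\Big).
$$

The quotient $(R(a)-y)/(a^*-a)$ is continuous and positive on $[0,a^*)$, and it has a positive limit at $a^*$. Consequently, for some $c>0$,

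$$
q'(a)\ge c\,(a^*-a)\ \text{ on }[0,a^*],\qquad q'(a^*)=0,\qquad q'<0\ \text{ just to the right of }a^*. \tag{4}
$$

**Step 2: a maximum in the coordinate $h$.** Define

$$
V(a,h)=\frac{\chi(h)}{M(a,h)}+\frac{\psi_+(h)-2}{M(a,0)} .
$$

Note that $V(a,0)=0$. Let $u_2\uparrow\bar u$. Since $a^*\le A$, $\mu\le3\xi$ and $\nu\psi_-(Ka^*)\le\nu(1+Cu_2)\to0$, we obtain

$$
M(a^*,0)\to1,\qquad M(a^*,u_1)\to\ell_-(-\phi(u_1))\le\chi(u_1).
$$

Moreover $Ka^*>u_2$, so $M(a^*,u_2)\ge\nu=2\chi(u_2)$. It follows that

$$
\liminf V(a^*,u_1)\ge\psi_+(u_1)-1>0,\qquad
\limsup V(a^*,u_2)\le\bar\psi-\tfrac32<\psi_+(u_1)-1 .
$$

Now fix $u_2$ so close to $\bar u$ that $V(a^*,u_1)>\max\{0,V(a^*,u_2)\}$, $\mu\le\delta/3$, $\nu\le\frac12$ and $\xi<K$.

By (4) and continuity, there is an interval $I=[a^*-\zeta,a^*+\zeta]\subset(a_0,A)$ on which $a^*$ is the unique maximizer of $q$, and for which

$$
\max_{a\in I,\ h\in\{0,u_2\}}V(a,h)<V(a^*,u_1). \tag{5}
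$$

Let $Q=\{(a,b):a\in I,\ 0\le h\le u_2\}$, where $h=u_1a/a^*+b$.

**Step 3: a trap in the limit of rare positives.** Let $z_1=\rho_0b$ and $z_2=h$ be the positive pre-scores, with weights $\theta_1=1-\theta$ and $\theta_2=\theta$. Define

$$
\Psi(a,b)=\sum_{i,j\in\{1,2\}}\theta_i\theta_j\,\frac{\ell_+(\phi(z_j)-\phi(z_i))}{M(a,z_i)} .
$$

First take $\rho_0=0$. On $Q$ and on the segment $[0,a^*]\times\{0\}$, we have $a\ge0$ and $h\le Ka$. Thus $M(a,0)\ge1$ and $M(a,h)\ge\nu$ on both sets. Near these sets, expanding in $\theta$ gives

$$
\Psi=q(a)+\theta V(a,h)+\theta^2\Big(\frac{1-\psi_+(h)}{M(a,0)}+\frac{1-\chi(h)}{M(a,h)}\Big). \tag{6}
$$

All three coefficients are $C^1$ and independent of $\theta$.

By (4), $\partial_a\Psi(a,0)\ge c(a^*-a)-C\theta$ on $[0,a^*]$. This is positive for $a\le a_1:=a^*-2C\theta/c$. For small $\theta$, the point $(a_1,0)$ is interior to $Q$. Since $q'$ is Lipschitz and vanishes at $a^*$, equation (6) gives

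$$
\Psi(a_1,0)=q(a^*)+\theta V(a^*,u_1)+O(\theta^2).
$$

We compare this value with those on the boundary of $Q$.

- On the sides $h=0$ and $h=u_2$, (5) gives $\Psi\le q(a^*)+\theta(V(a^*,u_1)-c)+O(\theta^2)$.
- On the sides $a=a^*\pm\zeta$, we have $\Psi\le q(a^*)-c+O(\theta)$.

We can therefore fix $\theta\in(0,\delta\nu/4]$ such that

$$
\partial_a\Psi>0\ \text{ on }[0,a_1]\times\{0\},\qquad \Psi(a_1,0)>\max_{\partial Q}\Psi . \tag{7}
$$

Near these compact sets, $\Psi$ and its gradient depend continuously on $\rho_0$. Fix $\rho_0>0$ so small that (7) still holds and $\rho_0b<\xi a$ throughout $Q$.

**Step 4: the training set.** For $\omega>0$, let

$$
\mathcal T=[-\omega,a_1+\omega]\times[-\omega,\omega],\qquad \mathcal E=[a_1,a_1+\omega]\times[-\omega,\omega].
$$

By (7), we can fix $\omega,c_1,C_1>0$ such that $\mathcal E\subset Q$, the denominators of $\Psi$ are positive on $\mathcal T\cup Q$, and

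$$
\partial_a\Psi>c_1\ \text{ and }\ |\partial_b\Psi|<C_1\ \text{ on }\mathcal T,\qquad \min_{\mathcal E}\Psi>\max_{\partial Q}\Psi . \tag{8}
$$

Put $\kappa=\min\{c_1/(2C_1),\ \omega/(2a_1+4\omega)\}$. For $\mathbf w=(w^{(1)},w^{(2)})$, set

$$
a=\alpha\,(w^{(1)}+w^{(2)}),\qquad b=\alpha\kappa\,(w^{(1)}-w^{(2)}).
$$

A pre-score $ua+vb$ is then realized by the point $\mathbf x=\alpha(u+\kappa v,\ u-\kappa v)$. Fix $\alpha\in(0,\omega/6]$ so small that all five points lie in the unit disc. From now on we identify $\mathbf w$ with $(a,b)$.

Let $S=1+\mu+\nu\le2$. Take $\lfloor\theta m\rfloor$ blockers, $\lfloor\mu n_-/S\rfloor$ low negatives and $\lceil\nu n_-/S\rceil$ top negatives. The remaining positives are bulk points, and the remaining negatives are main points. Write $\bar P_i=P(s_i)/m$ and $\bar M_i=SN(s_i)/n_-$. Then

$$
H:=-\frac{n_-}{Sm}F=\frac1m\sum_{i\in\mathcal D_+}\frac{\bar P_i}{\bar M_i+(Sm/n_-)\bar P_i}-\frac{\lambda n_-}{Sm}\|\mathbf w\|^2 .
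$$

The rounding errors in the weights, the ratio $m/n_-$, and the coefficient $\lambda n_-/(Sm)$ are all $O(1/m_0)$. Hence $H\to\Psi$ in $C^1(\mathcal T\cup Q)$ as $m_0\to\infty$, uniformly over the permitted $m,n,\lambda$. Fix $m_0$ so large that $H$ satisfies (8).

**Step 5: proof of (a).** The vector $(1,-1)/\sqrt2$ has $a=0$ and $b>0$. It gives each negative the pre-score $0$ and each positive a positive pre-score, so it separates the data.

On $Q$ we have $Ka>u_2\ge h$ and $Ka>\xi a>\rho_0b$. Every positive is thus below all top negatives, and every bulk positive is also below all main negatives. Therefore $N_k\ge\nu n_-/2$ for all $k$, and $N_k\ge(1-\mu)n_-$ for $k>\theta m$.

For $0<r\le1$ we have $k/(k+rn_-)\le r^{-1}k/(k+n_-)$. The terms of $\mathrm{AP}_{\min}$ increase with $k$, so those with $k\le\theta m$ make up at most a fraction $\theta$ of the sum. Hence

$$
\mathrm{AP}\le\Big(\frac1{1-\mu}+\frac{2\theta}\nu\Big)\mathrm{AP}_{\min}\le(1+\delta)\mathrm{AP}_{\min}.
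$$

Every correctly ordered pair contains a blocker or a low negative. Thus $\mathrm{AUROC}\le\theta+\mu\le\delta$.

**Step 6: proof of (b).** After rescaling $\eta$ and $\mathbf e_t$ by constants, (3) reads $\mathbf w_{t+1}=\mathbf w_t+\eta D_t(\nabla H(\mathbf w_t)+\mathbf e_t)$.

*Reaching $\mathcal E$.* Since $\|\mathbf w_1\|\le2$, the initial point has $|a|,|b|\le\omega/2$. On $\mathcal T$, the two coordinates of $\nabla_{\mathbf w}H$ satisfy

$$
\alpha(\partial_aH\pm\kappa\,\partial_bH)\ge\alpha c_1/2 .
$$

If $\|\mathbf e_t\|\le\alpha c_1/4$, a step from $\mathcal T$ therefore increases *both* coordinates of $\mathbf w$, by at least $\eta c_l\alpha c_1/4$ each. Whatever $D_t$ is, the step satisfies

$$
\Delta a\ge c\eta,\qquad |\Delta b|\le\kappa\,\Delta a .
$$

For small $\eta$, it also satisfies $\Delta a\le\omega$. Up to the first time that $a\ge a_1$, the total increase of $a$ is at most $a_1+2\omega$. The total change of $b$ is then at most $\omega/2$. By induction the iterates stay in $\mathcal T$ up to that time, and they reach $\mathcal E$ within $C/\eta$ steps.

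*Staying in $Q$.* By Fact 2, there is a regular value $y_0$ of $H$ with $\max_{\partial Q}H<y_0<\min_{\mathcal E}H$. Let

$$
Q_0=\{\mathbf w\in Q:H(\mathbf w)\ge y_0\}.
$$

This set is compact, lies in the interior of $Q$, and contains $\mathcal E$. It also contains a maximizer of $H$ over $Q$, which is a local minimizer of $F$.

By compactness, there are $y_1>y_0$ and $c_2>0$ such that $\|\nabla H\|\ge c_2$ on $\{\mathbf w\in Q:y_0\le H\le y_1\}$. A step from $\mathbf w_t\in Q_0$ has length $O(\eta)$, so it ends in $Q$ when $\eta$ is small. If $H(\mathbf w_t)>y_1$, then $H(\mathbf w_{t+1})\ge y_0$ for small $\eta$. Otherwise, smoothness gives

$$
H(\mathbf w_{t+1})-H(\mathbf w_t)\ge\eta\|\nabla H(\mathbf w_t)\|\big(c_l\|\nabla H(\mathbf w_t)\|-c_u\|\mathbf e_t\|\big)-C\eta^2 .
$$

The right side is nonnegative if $\|\mathbf e_t\|\le c_lc_2/(2c_u)$ and $\eta$ is small. In both cases $\mathbf w_{t+1}\in Q_0$. ∎

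## C PROOF OF THEOREM 2

We show that, after a short initial phase, the iterates have the form (3) with small errors. The recursions below are the usual ones for moving averages, as in Wang et al. (2022). We need them with high probability, uniformly over time.

On $\Omega$, the map $\nabla f$ is bounded and Lipschitz. By Assumption 2, $\tilde g_i$, $\tilde\nabla_t$ and $\mathbf m_t$ are bounded, and $g=(g_i)_{i\in\mathcal D_+}$ and $\nabla F$ are Lipschitz. All four adaptive rules keep $\mathbf v_t$ bounded, so the entries of $D_t$ lie in a fixed interval $[c_l,c_u]$ with $c_l>0$. In particular, $\|\mathbf w_{t+1}-\mathbf w_t\|\le C\eta$.

Write $\beta_{\min}$ and $\beta_{\max}$ for the smaller and the larger of $\beta_0,\beta_1$. Let $z\in(0,\frac12)$, and assume $\beta_{\max}\le z^2$ and $\eta\le z^2\beta_{\min}$. The constants in the next two parts do not depend on $z$.

**The table.** Both rules have the form $U_{t+1}=\Pi_{\Omega^m}[U_t+\beta_0Y_t]$, where $Y_t$ is bounded. Conditionally on the past,

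$$
\mathrm E_t[Y_t]=r\,(g(\mathbf w_t)-U_t),
$$

with $r=B/m$ for V1 and $r=1$ for V2. Put $X_t=\|U_t-g(\mathbf w_t)\|^2$, which is bounded. The projection is nonexpansive and fixes $g(\mathbf w_t)$. Hence

$$
X_{t+1}\le(1-2r\beta_0)X_t+\beta_0d_t+C(\beta_0^2+\eta),
$$

where $d_t=2\langle U_t-g(\mathbf w_t),\,Y_t-\mathrm E_tY_t\rangle$ is a bounded martingale difference. Unrolling gives

$$
X_{t+1}\le C(1-2r\beta_0)^t+Cz^2+\beta_0\sum_{k\le t}(1-2r\beta_0)^{t-k}d_k .
$$

The squared weights in the last term sum to at most $C\beta_0$. By Fact 3, that term is at most $z^2$ for all $t\le T$, except with probability $T\exp(-cz^4/\beta_0)$. Let $t_0=\lceil C\ln(1/z)/\beta_{\min}\rceil$ with $C$ large. Outside the exceptional event,

$$
\|U_{t+1}-g(\mathbf w_t)\|\le\sqrt{X_t}+C\beta_0\le Cz\qquad(t_0\le t\le T). \tag{9}
$$

**The momentum.** Let $\mathbf e_t=\mathbf m_{t+1}-\nabla F(\mathbf w_t)$, and define

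$$
\mathbf d'_t=\frac1B\sum_{i\in\mathcal B_t}\nabla\tilde g_i^\top\nabla f(g_i(\mathbf w_t))-\nabla F(\mathbf w_t).
$$

The $\mathbf d'_t$ are bounded martingale differences. When (9) holds, we have $\|\tilde\nabla_t-\nabla F(\mathbf w_t)-\mathbf d_t'\|\le Cz$. This bound is pathwise, so the dependence of $U_{t+1}$ on $\mathcal B_t$ causes no difficulty. For $t_0<t\le T$, it follows that

$$
\mathbf e_t=(1-\beta_1)\mathbf e_{t-1}+\beta_1\mathbf d'_t+\mathbf r_t,\qquad\|\mathbf r_t\|\le C(\eta+\beta_1z).
$$

Unroll this recursion from $t_0$, and apply Fact 3 to both signs of both coordinates of the martingale term. We obtain $\|\mathbf e_t\|\le Cz$ for $2t_0\le t\le T$. The total failure probability is at most $5T\exp(-cz^4/\beta_{\max})$.

**Conclusion.** Fix $z$ so that $Cz$ is below the error tolerance of Theorem 1(b). During the first $2t_0$ rounds, the parameter moves by at most $C\eta t_0$. This is at most $1$ when $\eta/\beta_{\min}$ is small enough. Then $\|\mathbf w_{2t_0}\|\le2$ and $2t_0\le C/\eta$. Theorem 1, applied from round $2t_0$, proves the claim for MOAP and ADAP.

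For SOAP, define $\mathbf m_t$ for the analysis only, using $\beta_1=\beta_0$ and $\mathbf m_1=0$. The bounds above still hold. The auxiliary sequence $\bar{\mathbf w}_t=\mathbf w_t+\eta(1/\beta_0-1)\mathbf m_t$ satisfies

$$
\bar{\mathbf w}_{t+1}=\bar{\mathbf w}_t-\eta\,\mathbf m_{t+1},\qquad \|\bar{\mathbf w}_t-\mathbf w_t\|\le C\eta/\beta_0 .
$$

From round $2t_0$ on, it therefore has the form (3) with errors at most $Cz$. Thus $\bar{\mathbf w}_t\in Q_0$ for $C/\eta\le t\le T$. Since $Q_0$ is at positive distance from $\partial Q$, we get $\mathbf w_t\in Q$ when $\eta/\beta_0$ is small. ∎

## D PROOFS OF LEMMA 1 AND THEOREM 3

**Proof of Lemma 1.** Let $i$ be uniform on $\mathcal D_+$. Then $s_i+Z$ has density $-P'(\tau)/(m\bar\ell)$. The map $P$ is a decreasing $C^1$ diffeomorphism from $\mathbb R$ onto $(0,m\bar\ell)$. Writing $\tau(x)$ for its inverse, we have

$$
\Phi_Z=\frac1{m\bar\ell}\int_0^{m\bar\ell}\frac{x}{x+N(\tau(x))}\,dx .
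$$

Fix $x$. Differentiating $P(\tau)=x$ in $\mathbf w$ gives $\nabla\tau=\sum_{i\in\mathcal D_+}\ell_+'(s_i-\tau)\nabla s_i/(-P'(\tau))$. Hence

$$
\nabla\big[N(\tau(x))\big]=\sum_{j\in\mathcal D_-}\ell_-'(s_j-\tau)(\nabla s_j-\nabla\tau)
=\sum_{i\in\mathcal D_+}\sum_{j\in\mathcal D_-}\frac{\ell_+'(s_i-\tau)\,\ell_-'(s_j-\tau)}{-P'(\tau)}(\nabla s_j-\nabla s_i).
$$

The gradient of the integrand is $-x/(x+N)^2$ times this vector. Since $\ell_-'\le C\ell_-$ and $xN/(x+N)^2\le\frac14$, its norm is at most $\frac C4\max_{i,j}\|\nabla s_i-\nabla s_j\|$. We may therefore differentiate under the integral. Substituting $x=P(\tau)$ gives the stated formula. ∎

**Proof of Theorem 3.** Part (a) follows from Lemma 1, because $\langle\nabla\Phi_Z,\mathbf w^*\rangle\ge\rho\sum_{i,j}\Lambda_{ij}>0$.

For (b), rescale the loss so that $\bar\ell=1$. The noise is matched exactly when $Y=\ell(-Z)$ is uniform on $(0,1)$. Suppose it is not. Then some moment $\mathrm EY^r$ differs from $1/(r+1)$. For $f_k(y)=y/(y+k)$ with $k\ge2$,

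$$
\mathrm Ef_k(Y)-\int_0^1f_k=\sum_{r\ge1}(-1)^{r-1}k^{-r}\Big(\mathrm EY^r-\frac1{r+1}\Big).
$$

The first nonzero term dominates for large $k$. We can thus fix an integer $k\ge1/\delta$ for which the left side is nonzero.

For a vector $\mathbf o\in\mathbb R^m$ of positive scores, define

$$
G(\mathbf o)=\frac1m\sum_{i=1}^m\mathrm E f_k\Big(\frac1m\sum_{j=1}^m\ell(o_j-o_i-Z)\Big)>0 .
$$

We have $G(0)=\mathrm Ef_k(Y)$. If $o_i=iJ$ and $J\to\infty$, then $G(\mathbf o)$ tends to $\frac1m\sum_{r=0}^{m-1}\mathrm Ef_k((r+Y)/m)$, which is within $1/m$ of $\int_0^1f_k$. So $G$ is nonconstant for large $m$. Fix such an $m$, and choose $\mathbf o,\mathbf o'$ with $G(\mathbf o)>G(\mathbf o')$.

Adding the same constant to all coordinates does not change $G$. After adding a large constant to $\mathbf o'$, we have $o_i'-o_i\in[(1-\delta)L,L]$ for all $i$ and some $L>0$. Construct the data as follows.

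- Positive $i$ has offset $o_i$ and feature $(o_i'-o_i)/L$.
- There are $km$ negatives with offset $K$ and feature $0$.
- There are $k'm$ negatives with offset $-K$ and feature $0$, where $k'$ is so large that $m/n<G(\mathbf o)$.

As $K\to\infty$, dominated convergence gives $\Phi_Z(0)\to G(\mathbf o)$ and $\Phi_Z(L)\to G(\mathbf o')$. Fix $K>\max_i|o_i'|$ so large that $\Phi_Z(0)>\max\{\Phi_Z(L),\,m/n\}$.

For all sufficiently negative $w$, every positive is below every negative. Then $p(\tau)\le m/n$ for every $\tau$, and so $\Phi_Z(w)\le m/n$. The continuous function $\Phi_Z$ therefore attains its maximum over $(-\infty,L]$ at some $w<L$, which is a local maximizer. At this point every positive score is below $K$. Hence $\mathrm{AP}\le1/(k+1)\le\delta$. ∎

## E PROOF OF THEOREM 4

All constants in this section are absolute. Suppose $\|\nabla F_Z(\mathbf w)\|\le\lambda$. Write

$$
W=\|\mathbf w\|,\qquad d_{ij}=s_i-s_j,\qquad \Lambda=\sum_{i,j}\Lambda_{ij},\qquad \Delta=2\ln(n/\lambda)\ge1,
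$$

where $i$ ranges over $\mathcal D_+$ and $j$ over $\mathcal D_-$. Take the inner product of the formula in Lemma 1 with $\mathbf w^*$, and then with $\mathbf w$. This gives

$$
\rho\Lambda\le\lambda(2W+1),\qquad \lambda(2W^2-W)\le\sum_{i,j}\Lambda_{ij}d_{ij}. \tag{10}
$$

**The total weight is small.** We have $P/(P+N)^2\le1/\ell_+(s_i-\tau)$, $\ell_+'(t)/\ell_+(t)=\sigma(-t)$ and $\ell_-'=\sigma/\ln2$. For $d=d_{ij}>0$, it follows that

$$
\Lambda_{ij}\le\frac1m\int\sigma(\tau-s_i)\,\sigma(s_j-\tau)\,d\tau=\frac{d}{m(e^d-1)} .
$$

Since $d^2\le3d+d^3/8\le6\sinh(d/2)$, we get $\Lambda_{ij}d_{ij}\le3e^{-d_{ij}/2}/m$. There are at most $mn$ pairs, so those with $d_{ij}>\Delta$ contribute at most $3\lambda$ to the sum in (10). The other pairs contribute at most $\Delta\Lambda$. Therefore

$$
2W^2-W\le\frac{\Delta(2W+1)}\rho+3 .
$$

If $W\ge1$, this gives $W\le3\Delta/\rho+3$. In all cases,

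$$
W\le\frac{6\Delta}\rho,\qquad \Lambda\le\frac{13\lambda\Delta}{\rho^2}. \tag{11}
$$

**A misordered pair has large weight.** Suppose $s_i\le s_j$ for some positive $i$ and negative $j$. For $\tau\in[s_i-1,s_i]$, we have

$$
P(\tau)\ge1,\qquad P(\tau)+N(\tau)\le Cn(1+W),\qquad \ell_+'(s_i-\tau)\ge2\sigma'(1),\qquad \ell_-'(s_j-\tau)\ge\tfrac12 .
$$

Integrating over this interval and using (11) gives

$$
\Lambda\ge\Lambda_{ij}\ge\frac{c'\rho^2}{mn^2\Delta^2}
$$

for an absolute constant $c'>0$. Together with (11), this forces $\lambda\Delta^3\ge c'\rho^4/(13mn^2)$. That contradicts the hypothesis when the constant $c$ in the theorem is small enough. Hence every positive is ranked strictly above every negative, and $\mathrm{AP}=1$. ∎
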